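\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Forgetting in games with recurring certainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordination game with imperfect information has recurring certainty if,
infinitely often along every play, the observations shared by all players
determine the current state. Berwanger and Mathew proved that strategy
synthesis is solvable for finite games of this kind with an observable
$\omega$-regular winning condition.

We give an elementary proof. In a parity game, a winning coalition can forget
the past at any state that all its members recognise, by always resuming from
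one suitably chosen history. Under recurring certainty, this leaves only
finitely many strategy profiles to test. The argument uses no epistemic models,
no reduction to perfect information, and no determinacy theorem.
\end{abstract}

\section{Introduction}

Each component of a distributed system sees only a part of the global state.
Synthesising the components from a specification therefore amounts to finding
a joint winning strategy for several players who move on a finite graph, with
imperfect information, against Nature. No algorithm can do this in
general~\cite{PR79,PR90}, and the classical decidable cases require the players
to be ordered by how much they know~\cite{PR90,FS05}.

Berwanger and Mathew~\cite{BM14} found a decidable class that needs no such
order. A game has \emph{recurring certainty} if, infinitely often along every
play, the observations shared by all players determine the current state.
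Their main theorem concerns finite games with this property and an
$\omega$-regular winning condition over colours that every player observes.
It states that one can decide whether the players have a joint winning
strategy, and construct a finite-state one if they do.

The original proof unravels the game into a tree of epistemic models, shows
that finitely many occur up to homomorphic equivalence, and appeals to the
theorem of~\cite{BKP11} that equivalent models may be merged. The simplest
earlier proof that we know appears in a subsequent article~\cite{BM17}, on the
larger class of games with recurring common knowledge of the state. It
contracts the phases of uncertainty into moves of a parity game with perfect
information, translates strategies in both directions, and relies on memoryless
determinacy. Closest to our approach is the retraction theorem of Berwanger,
Mathew, and Ramanujam~\cite{BMR16}, which folds a distributed strategy onto
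itself with the help of ordinal progress measures and Dickson's lemma.

In this note, we derive the theorem from two observations. Call a state
\emph{public} if every player can tell it from all other states.
\begin{itemize}
\item Once the states are annotated with data that each player can compute,
the game is a parity game in which certainty is attained at public states.
\item A winning strategy profile in a parity game can be made to forget the
past at a public state~$v$. Unless the profile avoids~$v$, it reaches a history
at~$v$ after which it never closes a loop at~$v$ with odd least priority. The
players resume from this history whenever they visit~$v$.
\end{itemize}
Under recurring certainty, it then suffices to try the profiles that look back
a fixed number of rounds in the annotated game. The only result we import is
the determinisation of $\omega$-automata, on which the earlier proofs also
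rely. Nothing about solving infinite games is assumed, even under perfect
information. The other two theorems of~\cite{BM14} follow along the way, and a
closing remark extends the proof to recurring common knowledge. Our procedure
is an exhaustive search; we do not recover the tight complexity bounds
of~\cite{BM17}.

The ingredients have precedents. The annotation is the subset
construction~\cite{Reif84}, used in~\cite{BM14} to recognise certainty, and
made observable in the manner of~\cite{BMB18}. Redirecting a strategy to
representative histories~\cite{EJ91,GW06} and treating one state at a
time~\cite{Kop06,Had18} are familiar from proofs of memoryless determinacy.
Under perfect information, our second observation is just the classical fact
that memoryless strategies suffice in finite parity games. Our point is that a
short proof of this fact applies directly to a coalition with imperfect
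information, so that the reduction can be dropped.

\section{Coordination games and winning conditions}

We use the model of~\cite{BM14}. The players $1,\dots,n$ form the \emph{grand
coalition}. Player~$i$ has finite sets $A^i$ of actions and $B^i$ of
observations, and $A=A^1\times\dots\times A^n$. A \emph{game structure}
consists of a finite set $V$ of states, an initial state~$v_0$, a set
$\Delta\subseteq V\times A\times V$ of moves, and observation functions
$\beta^i\colon V\to B^i$. Every state has an outgoing move for every $a\in A$.

A \emph{play} is an infinite path $v_0a_0v_1a_1\dots$ along~$\Delta$, and a
\emph{history} is a finite prefix of a play that ends at a state. A
\emph{continuation} from~$v$ is a word $\tau\in(AV)^*\cup(AV)^\omega$ such that
$v\tau$ is a path. We apply $\beta^i$ to a path state by state, omitting the
actions, and write $\pi\sim^i\pi'$ if $\beta^i(\pi)=\beta^i(\pi')$.

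A \emph{strategy} of Player~$i$ is a map $s^i$ from histories to~$A^i$ that is
constant on $\sim^i$-classes. It is \emph{finite-state} if a finite automaton
computes it from the observations of the player. For a \emph{profile}
$s=(s^1,\dots,s^n)$, a history or play \emph{follows}~$s$ if each of its action
profiles $a_k$ equals $s(v_0a_0\dots v_k)$. The plays that follow~$s$ are its
\emph{outcomes}, and $s$ is \emph{winning} if all its outcomes are.

In a \emph{game}~$\calG$, the winning plays are those whose image under a
colouring $\gamma\colon V\to C$ lies in an $\omega$-regular set
$W\subseteq C^\omega$, given by an automaton. As in~\cite{BM14}, the condition
is assumed to be \emph{observable}: $\gamma(v)$ is a function of $\beta^i(v)$,
for each player~$i$. In a \emph{parity game}, each state instead carries a
natural number, its \emph{priority}, and a play is winning if the least
priority occurring infinitely often is even.

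We use determinisation in the following form~\cite{McN66,GTW02}. From an
automaton for~$W$, one can construct a deterministic finite automaton
$(Q,q_{\mathrm{in}},\delta)$ and a map $\Omega\colon Q\to\mathbb N$ such that a
word belongs to~$W$ if, and only if, the least value of~$\Omega$ occurring
infinitely often on its run is even.

\section{Recurring certainty}

The shared observations are those of a fictitious Player~$0$. We fix his
observation function~$\beta^0$, subject only to the requirement that
$\beta^0(v)$ be a function of $\beta^i(v)$, for each player~$i$. For a
history~$\pi$, let $K(\pi)$ be the set of last states of the histories
$\pi'\sim^0\pi$. The coalition \emph{attains certainty} at~$\pi$ if $K(\pi)$ is
a singleton. A game has \emph{recurring certainty} if this happens infinitely
often along every play. It has \emph{periodic certainty} if, for some~$t$, it
happens at least once in any $t$ consecutive rounds of any play.

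\subsection{Making certainty observable}

A state $v$ is \emph{public} if $\beta^i(u)\ne\beta^i(v)$ for all states
$u\neq v$ and all players $i=1,\dots,n$.

\begin{lemma}\label{lem:annotate}
From a finite game $\calG$ with an observable $\omega$-regular winning
condition, one can construct a finite parity game~$\calH$, with all states
reachable, and a set $P$ of public states of~$\calH$ such that:
\begin{enumerate}
\item[(i)] The two games have the same plays, up to an annotation of states,
with the same relations $\sim^i$ and the same winning plays. Finite-state
strategies in~$\calH$ translate effectively into finite-state strategies
in~$\calG$.
\item[(ii)] The coalition attains certainty at a history of~$\calG$ if, and
only if, the annotated history ends in~$P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q(\pi)$ be the state of the deterministic automaton for~$W$ after reading
the colours of~$\pi$. We have $K(v_0)=\{v_0\}$, and
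\begin{align*}
K(\pi a v)&=\{\,w \mid \beta^0(w)=\beta^0(v)\text{ and some move leads from
$K(\pi)$ to } w\,\},\\
q(\pi a v)&=\delta(q(\pi),\gamma(v)).
\end{align*}
The states of $\calH$ are the triples $(v,K,q)$ reachable from
$(v_0,K(v_0),q(v_0))$ by making moves of~$\calG$ in the first component and
these updates in the other two. At $(v,K,q)$, the priority is $\Omega(q)$ and
Player~$i$ observes $(\beta^i(v),K,q)$.

Every play of $\calG$ has a unique annotation, which is winning exactly if the
play is. The updates depend on~$v$ only through $\beta^0(v)$ and $\gamma(v)$,
so each player can maintain $(K,q)$ from his own observations in~$\calG$, with
finite memory. This gives~(i). Let $P$ consist of the triples with $|K|=1$.
Then (ii) holds by definition. Since $v\in K$ in every triple, the states
in~$P$ are public.
\end{proof}

We keep $\calH$ and $P$ fixed, and write $m$ for the number of states
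of~$\calH$. Note that $P$ contains the initial state. The first two theorems
of~\cite{BM14} now follow by the pumping argument used there.

\begin{theorem}[\cite{BM14}]\label{thm:periodic}
For finite game structures, recurring certainty is decidable and implies
periodic certainty.
\end{theorem}

\begin{proof}
Construct $\calH$ for any observable $\omega$-regular condition, for instance
the trivial one. If some cycle of~$\calH$ avoids~$P$, a play that reaches it
and repeats it forever violates recurring certainty. Otherwise, a path that
avoids~$P$ repeats no state, so it has fewer than $m$ states. Then any $m$
consecutive states of a play include one from~$P$, and certainty is periodic.
\end{proof}

\subsection{Strategy synthesis by forgetting}

\begin{theorem}[{\cite[Theorem~3]{BM14}}]\label{thm:main}
Given a finite game with recurring certainty and an observable
$\omega$-regular winning condition, one can decide whether the grand coalition
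has a winning strategy profile and, if so, construct a winning profile of
finite-state strategies.
\end{theorem}

Say that a profile $s$ \emph{forgets at} a state~$u$ if
$s(\pi\tau)=s(\pi'\tau)$ for all histories $\pi,\pi'$ that end at~$u$ and all
finite, possibly empty, continuations~$\tau$ from~$u$. The theorem rests on the
following lemma, which holds with or without recurring certainty.

\begin{lemma}\label{lem:forget}
Let $s$ be a winning profile in a parity game, and let $v$ be a reachable
public state. Then there is a winning profile $s'$ that forgets at~$v$ and at
every state where $s$ forgets.
\end{lemma}

\begin{proof}
A \emph{loop} is a nonempty continuation from $v$ to~$v$. It is \emph{even} or
\emph{odd} according to its least priority. If a play ends with an infinite
sequence of loops, its least recurring priority is the least priority of one of
them. So the play is winning if they are all even, and losing if they are all
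odd.

If some outcome of $s$ visits~$v$, there is a history $h$ ending at~$v$ such
that
\begin{equation}\tag{$*$}
\text{$h$ follows $s$, and every loop $\tau$ for which $h\tau$ follows $s$ is
even.}
\end{equation}
Indeed, otherwise we could reach $v$ and append odd loops forever while
following~$s$, which yields a losing outcome. If no outcome visits~$v$, let $h$
be any history ending at~$v$.

For a history $\rho$, let $r(\rho)$ be obtained by replacing its longest prefix
that ends at~$v$ with~$h$; if $\rho$ avoids~$v$, let $r(\rho)=\rho$. Thus
$r(\rho)$ is a history with the same last state as~$\rho$. We set
\[
s'(\rho):=s(r(\rho)).
\]

\emph{This is a strategy profile.} If $\rho\sim^i\rho'$, the two histories
visit~$v$ in the same rounds, because $v$ is public. So $r$ either leaves both
unchanged or replaces prefixes of equal length with~$h$. Hence
$r(\rho)\sim^i r(\rho')$.

\emph{It forgets as required.} Let $\pi,\pi'$ end at~$u$, where $u=v$ or $s$
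forgets at~$u$, and let $\tau$ be a finite continuation from~$u$. If $u=v$ or
$\tau$ visits~$v$, then $r(\pi\tau)=r(\pi'\tau)$. Otherwise,
\[
s'(\pi\tau)=s(r(\pi)\tau)=s(r(\pi')\tau)=s'(\pi'\tau).
\]

\emph{It is winning.} An outcome of $s'$ follows $s$ up to its first visit
to~$v$. If there is no such visit, it is therefore winning. Otherwise,
$(*)$ holds, and we cut the outcome after each visit to~$v$, as
$\pi\tau_1\tau_2\cdots$. By definition of~$s'$, each $h\tau_j$ follows~$s$. If
there is a last, infinite piece~$\tau_j$, the play shares this tail with the
outcome $h\tau_j$ of~$s$. If not, all the $\tau_j$ are even loops, by~$(*)$. In
both cases the play is winning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:annotate}, we may work in~$\calH$. The \emph{window} of a
history is the sequence of its last $m$ states, or of all its states if there
are fewer. Every window meets~$P$: a short one contains the initial state, and
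a full one meets~$P$ by the proof of Theorem~\ref{thm:periodic}.

Suppose that a winning profile exists. Applying Lemma~\ref{lem:forget} once for
each state of~$P$, we obtain a winning profile~$s$ that forgets at all of them.
Then $s^i$ depends only on what Player~$i$ observes in the window. Indeed, if
the windows of two histories look the same to him, they hold the same public
state $u\in P$ at some common position. Splitting the histories there, as
$\pi\tau$ and $\pi'\tau'$, we get
\[
s^i(\pi\tau)=s^i(\pi'\tau)=s^i(\pi'\tau'),
\]
because $s$ forgets at $u$ and $\pi'\tau\sim^i\pi'\tau'$.

It is thus enough to consider strategies given by a table that maps sequences
of at most $m$ observations to actions. These are finite-state, and there are
finitely many, so we test all their profiles. Under such a profile, the current
window determines the actions, and hence the possible next windows. The
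outcomes correspond to the infinite paths from the initial window in this
finite graph. Give each window the priority of its last state. Then the profile
is winning if, and only if, no reachable cycle has an odd least priority, which
can be checked.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds under the weaker hypothesis of recurring
common knowledge~\cite{BM17}, and only the annotation needs to change. Call a
history \emph{clear} if all histories linked to it by a chain of relations
$\sim^1,\dots,\sim^n$ end at the same state. The hypothesis is that every play
has infinitely many clear histories.

If $\pi$ is clear and ends at~$v$, then $\pi\tau$ is clear exactly if $v\tau$
is clear in the game started at~$v$. Indeed, all histories in a chain from
$\pi\tau$ pass through~$v$ in the round where $\pi$ ends. Cutting them there
gives a chain from~$v\tau$, and prepending~$\pi$ gives the converse.

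Now annotate each history with its automaton state~$q$ and the path $x=v\tau$
traversed since its longest clear prefix. By the equivalence above, $(x,q)$ can
be updated effectively along a move. Only finitely many paths~$x$ occur, since
otherwise K\"onig's lemma would give a play with finitely many clear histories.
Let Player~$i$ observe $(v,\beta^i(x),q)$. He can update this triple himself,
because paths from~$v$ that he cannot distinguish are either all clear, with
the same last state, or all unclear. So Lemma~\ref{lem:annotate}(i) holds. The
states with empty~$\tau$ are public, include the initial state, and meet every
cycle. This is all that the proof of Theorem~\ref{thm:main} requires of~$P$.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{BKP11}
D.~Berwanger, \L.~Kaiser \& B.~Puchala (2011):
\emph{A perfect-information construction for coordination in games}.
In: Proc.\ FSTTCS 2011, LIPIcs 13, pp.~387--398.

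\bibitem{BM14}
D.~Berwanger \& A.~B.~Mathew (2014):
\emph{Games with recurring certainty}.
In: Proc.\ SR 2014, EPTCS. arXiv:1404.7770.

\bibitem{BM17}
D.~Berwanger \& A.~B.~Mathew (2017):
\emph{Infinite games with finite knowledge gaps}.
Information and Computation 254. arXiv:1411.5820.

\bibitem{BMB18}
D.~Berwanger, A.~B.~Mathew \& M.~van den Bogaard (2018):
\emph{Hierarchical information and the synthesis of distributed strategies}.
Acta Informatica 55. arXiv:1506.03883.

\bibitem{BMR16}
D.~Berwanger, A.~B.~Mathew \& R.~Ramanujam (2016):
\emph{A retraction theorem for distributed synthesis}.
arXiv:1604.07564.

\bibitem{EJ91}
E.~A.~Emerson \& C.~S.~Jutla (1991):
\emph{Tree automata, mu-calculus and determinacy}.
In: Proc.\ FOCS 1991, pp.~368--377.

\bibitem{FS05}
B.~Finkbeiner \& S.~Schewe (2005):
\emph{Uniform distributed synthesis}.
In: Proc.\ LICS 2005, pp.~321--330.

\bibitem{GTW02}
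E.~Gr\"adel, W.~Thomas \& T.~Wilke, editors (2002):
\emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer.

\bibitem{GW06}
E.~Gr\"adel \& I.~Walukiewicz (2006):
\emph{Positional determinacy of games with infinitely many priorities}.
Logical Methods in Computer Science 2(4). arXiv:cs/0610035.

\bibitem{Had18}
S.~Haddad (2018):
\emph{Memoryless determinacy of finite parity games: another simple proof}.
Information Processing Letters 132.

\bibitem{Kop06}
E.~Kopczy\'nski (2006):
\emph{Half-positional determinacy of infinite games}.
In: Proc.\ ICALP 2006, LNCS 4052.

\bibitem{McN66}
R.~McNaughton (1966):
\emph{Testing and generating infinite sequences by a finite automaton}.
Information and Control 9(5), pp.~521--530.

\bibitem{PR79}
G.~L.~Peterson \& J.~H.~Reif (1979):
\emph{Multiple-person alternation}.
In: Proc.\ FOCS 1979, pp.~348--363.

\bibitem{PR90}
A.~Pnueli \& R.~Rosner (1990):
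\emph{Distributed reactive systems are hard to synthesize}.
In: Proc.\ FOCS 1990, pp.~746--757.

\bibitem{Reif84}
J.~H.~Reif (1984):
\emph{The complexity of two-player games of incomplete information}.
Journal of Computer and System Sciences 29(2), pp.~274--301.

\end{thebibliography}

\end{document}
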